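\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\eps}{\epsilon}

\title{DR-DTR: The Optimal Speedup of Distributionally Robust\\ Decentralized Learning over Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much $K$ devices can speed up Kullback--Leibler regularized distributionally robust learning with non-convex losses. Let the local losses be $L$-smooth with values in $[0,M]$, and let $\mu>0$ be the regularization parameter, $\Delta$ the initial gap, and $\sigma_2^2$ the variance of the stochastic gradients. For small $\eps$, we prove that $\Theta(L\Delta\sigma_2^2/(K_\mu\eps^4))$ samples per device are necessary and sufficient to find an $\eps$-stationary point, where
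\[
\frac1{K_\mu}=\frac1\Delta\int_0^\Delta\min\Big\{1,\frac{e^{(M-\phi)/\mu}}{K}\Big\}\,d\phi
\]
and the hidden constants are universal. For $\Delta=M$, the speedup $K_\mu$ is linear when $\mu\ge M$ and collapses at $\mu=M/\log K$. The upper bound is attained by a decentralized trust-region method, DR-DTR. On a graph of diameter $D$ it uses $\cO(DL\Delta/\eps^2)$ rounds of model-sized messages, with $\mu$ entering only lower-order terms. Previous guarantees have leading terms that diverge as $\mu\to0$, exponentially so in the case of DR-DSGD. Under mean-square smoothness, DR-DTR needs $\cO(\eps^{-3}/K_\mu)$ samples per device, which is optimal up to a factor independent of $K$ and $\eps$.
\end{abstract}

\section{Introduction}
A model that minimizes the average loss over a network can perform poorly on individual devices. Distributionally robust learning addresses this by letting an adversary reweight the devices \cite{mohri}. Ben Issaid, Elgabli and Bennis \cite{drdsgd} penalize the adversary by $\mu$ times a Kullback--Leibler (KL) divergence and solve the resulting problem without a server. For $\mu\ge1$, they bound the mean squared gradient of their algorithm, DR-DSGD, by $\cO(1/\sqrt{KT}+K/T)$ after $T$ iterations with mini-batches of size $\sqrt{KT}$.

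To reach a small gradient norm $\eps$, this takes $\cO(\eps^{-4}/K)$ rounds and $\cO(\eps^{-6}/K)$ samples per device. Retuning the parameters in their Theorem~1 gives $\cO(\eps^{-3})$ rounds and $\cO(\eps^{-5})$ samples. That theorem assumes bounded losses and gradients, and its constants grow at least exponentially in $1/\mu$. Later methods improve the exponents of $\eps$, but their leading terms also diverge as $\mu\to0$.

These bounds leave open what robustness really costs. A small $\mu$ has three effects. It makes the objective sharply curved, it makes the adversary's weights sensitive to noise in the loss values, and it lets the weights concentrate on a few devices. We show that, under bounded variance and at high accuracy, only the third effect has a cost, and we compute that cost up to a universal constant.

\paragraph{Summary of Contributions.}
\begin{itemize}
\item We give an algorithm, Distributionally Robust Decentralized Trust Region (DR-DTR), that applies to \textbf{every $\mu>0$} and needs no global upper bound on losses or gradients. Its leading costs are $\cO(L\Delta\sigma_2^2/(K_\mu\eps^4))$ samples per device and $\cO(DL\Delta/\eps^2)$ rounds (Theorem~\ref{thm:upper}). Since $K_\mu\ge1$, both stay bounded as $\mu\to0$.
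\item We prove a \textbf{matching lower bound on samples} for all $K,\mu,M,\Delta$ and every graph (Theorem~\ref{thm:lower}). The hard instances satisfy the stated assumptions of \cite{drdsgd}. To our knowledge, this is the first characterization of the optimal speedup for this problem.
\item We prove a \textbf{matching lower bound on rounds} for every graph when $\mu\le M/(2\log K)$, and for paths, rings and square grids for all $\mu$.
\item Under mean-square smoothness, the same algorithm has sample complexity of order $\eps^{-3}/K_\mu$, and this dependence on $K$ and $\eps$ is optimal (Remark~\ref{rem:mss}).
\end{itemize}

\paragraph{Paper Organization.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} fixes the model. Section~\ref{sec:alg} describes DR-DTR. Sections~\ref{sec:conv} and~\ref{sec:lower} state the upper and lower bounds, whose proofs are in the appendix.

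\section{Related Works}\label{sec:related}
\paragraph{Robust Decentralized and Federated Learning.}
Besides \cite{drdsgd}, the closest work is AD-GDA \cite{zecchin}. It handles general strongly concave regularizers, and its non-convex bound is $\cO(T^{-1/2})$ plus a variance floor. Bai et al.\ \cite{bai} treat the unregularized problem over graphs for convex losses, and Guo and Yang \cite{guo} treat KL regularization with a server. Compositional methods \cite{gaohuang,gao,feddro} reach sample complexity $\cO(\eps^{-4})$, in several cases with linear speedup. They treat the Lipschitz constants of the composed maps as fixed, whereas here these constants are exponential in $M/\mu$. Theorem~\ref{thm:lower} shows that no algorithm has linear speedup uniformly in $\mu$.

\paragraph{Min-Max Optimization.}
The problem is also a non-convex--strongly-concave saddle problem, with a condition number $\varkappa$ that grows like $1/\mu$. For that class, the best centralized bounds are $\cO(\varkappa\eps^{-4})$ under bounded variance \cite{sapd,spde} and $\cO(\varkappa^{3/2}\eps^{-3})$ under mean-square smoothness \cite{spde}. Both are tight for zero-respecting algorithms \cite{zwy}. One oracle call there corresponds to one sample on every device. Over graphs, DREAM \cite{dream} uses $\cO(\varkappa^3\eps^{-3})$ samples under mean-square smoothness and $\tilde\cO(\varkappa^2\eps^{-2})$ rounds. Under bounded variance alone, we use the structure of the robust objective to remove $\varkappa$ from the leading terms of both costs.

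\paragraph{Techniques.}
Prox-linear methods have iteration counts that do not depend on the curvature of the outer function \cite{dp,dd,trandinh,zhangxiao}. They use the whole Jacobian at each step, which here means collecting $K$ gradients. We instead combine lazy Hessian updates \cite{lazy} with the Frequent Directions sketch \cite{fd}. We also use recursive momentum \cite{storm}, the median of means \cite{hsu}, spanning-tree aggregation \cite{scaman,lu}, and the classical one-step correction of a pilot estimate. Our lower bounds build on the chain function and random embedding of \cite{carmon}, the gated Bernoulli oracle of \cite{arjevani}, and the splitting of a chain between distant devices \cite{scaman,lu}. The new ingredients are an estimator whose variance scales with the largest adversarial weight, a potential that turns this into the integral $1/K_\mu$, and a splitting that keeps the weights balanced.

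\section{Notations \& Problem Formulation}\label{sec:problem}
\subsection{Notations}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The letter $C$ denotes a universal constant that may change from line to line. The symbols $\cO,\Omega,\Theta$ in our theorems hide only universal constants, and $\tilde\cO$ also hides logarithms.

\subsection{Problem Formulation}
There are $K\ge2$ devices on a known connected graph of diameter $D$. Device $i$ has the loss $f_i(\bt)=\E_{\xi_i\sim\mathcal D_i}[\ell(\bt;\xi_i)]\ge0$ on $\R^d$. The objective of \cite{drdsgd} is
\begin{equation}
\Phi(\bt)=\max_{\bm\lambda}\Big\{\sum_{i=1}^K\lambda_if_i(\bt)-\mu\sum_{i=1}^K\lambda_i\log(K\lambda_i)\Big\}=h\big(f_1(\bt),\dots,f_K(\bt)\big),
\end{equation}
where $\bm\lambda$ ranges over the simplex and $h(\bm u)=\mu\log(\frac1K\sum_ie^{u_i/\mu})$. The function $h$ is $1$-Lipschitz in the maximum norm, and
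\begin{equation}\label{eq:grad}
\nabla\Phi(\bt)=\sum_i\lambda_i(\bt)\nabla f_i(\bt),\qquad \lambda_i(\bt)=\frac1Ke^{(f_i(\bt)-\Phi(\bt))/\mu}.
\end{equation}
We seek a point with $\|\nabla\Phi\|\le\eps$. The analysis in \cite{drdsgd} uses $F=e^{\Phi/\mu}$. Since $\nabla F=(F/\mu)\nabla\Phi$, the two criteria are equivalent for fixed $\mu$ and bounded losses.

To draw a \emph{sample}, a device chooses at most two points and observes $\ell$ and $\nabla\ell$ at these points for one fresh, independent $\xi_i$. In a \emph{round}, each device may send $d+1$ real numbers to each neighbor. We write $N$ for the largest number of samples drawn by a device and $R$ for the number of rounds.

All devices start at $\bt^0$. Let $\Delta>0$ and $M\ge\Delta$ satisfy
\begin{equation}\label{eq:M}
\Phi(\bt^0)-\inf\Phi\le\Delta,\qquad \max_if_i\le M\ \text{ on }\ \cX=\{\bt:\Phi(\bt)\le\Phi(\bt^0)+\Delta\}.
\end{equation}
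Such an $M$ always exists, because $f_i\le\Phi+\mu\log K$. Define
\begin{equation}\label{eq:Kmu}
p(\phi)=\min\Big\{1,\frac{e^{(M-\phi)/\mu}}K\Big\}\quad(\phi\ge0),\qquad K_\mu=\frac{\Delta}{\int_0^\Delta p(\phi)\,d\phi}\in[1,K],
\end{equation}
and put $p(\phi)=p(0)$ for $\phi<0$. By \eqref{eq:grad}, every weight satisfies $\lambda_i(\bt)\le p(\Phi(\bt))$ on $\cX$.

\section{Proposed Solution}\label{sec:alg}
Call $\bm y=(u_i,\bm g_i)_{i=1}^K$, with $u_i\in\R$ and $\bm g_i\in\R^d$, a \emph{state}. Device $i$ stores only its own pair. The true state at $\bt$ is $\bm Y(\bt)=(f_i(\bt),\nabla f_i(\bt))_{i=1}^K$. To each state we attach
\begin{equation}
w_i=\frac{e^{u_i/\mu}}{\sum_je^{u_j/\mu}},\quad \bar{\bm g}=\sum_iw_i\bm g_i,\quad \bm c_i=\frac{w_i}{\mu}(\bm g_i-\bar{\bm g}),\quad \bm\Sigma(\bm y)=\sum_i\frac{w_i}{\mu}(\bm g_i-\bar{\bm g})(\bm g_i-\bar{\bm g})^T.
\end{equation}
A sum over the devices can be delivered to all of them in $2D$ rounds along a breadth-first spanning tree. All devices can therefore keep the same iterate $\bt^t$. Algorithm~\ref{alg} has three components.

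\paragraph{Gradient estimation.}
Exponentiating a noisy loss produces a bias. We keep a coarse, slowly moving \emph{pilot} state $\bm y^t$ and linearize \eqref{eq:grad} around it. For $\xi=(\xi_1,\dots,\xi_K)$, let
\begin{equation}
\bm Z_1^t(\xi)=\sum_i\bm c_i^t\big(\ell(\bt^t;\xi_i)-u_i^t\big),\qquad \bm Z_2^t(\xi)=\sum_iw_i^t\nabla\ell(\bt^t;\xi_i).
\end{equation}
The sum $\bm Z_1^t+\bm Z_2^t$ estimates $\nabla\Phi(\bt^t)$ with a bias quadratic in the pilot error. Its variance is proportional to $\sum_i(w_i^t)^2$, and we scale the batch sizes with a bound on this quantity.

\paragraph{Curvature.}
The Hessian of $\Phi$ is large only through the positive semidefinite matrix $\bm\Sigma$, which changes slowly. We share it occasionally, using the following procedure \textsc{Sketch} with a rank parameter $k$. From the leaves upward, each device adds its own term of $\bm\Sigma$ to the matrices received from its children. It subtracts the $(k+1)$-th largest eigenvalue (zero if $d\le k$) from all eigenvalues and truncates them at zero. It passes the result to its parent as $k$ vectors. The root broadcasts the final matrix.

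\paragraph{Stopping.}
An iteration with a large batch is charged more against a budget $T$. It is also more likely to be returned.

\begin{algorithm}[t]
\caption{\textsc{Distributionally Robust Decentralized Trust Region (DR-DTR)}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,1,\dots$, on all devices}
\STATE Write $t=jm+l$ with $0\le l<m$. If $l=0$, compute a median-of-means estimate $\tilde{\bm y}^j$ of $\bm Y(\bt^t)$ locally.
\STATE $\bm y^t:=(1-l/m)\tilde{\bm y}^{j-1}+(l/m)\tilde{\bm y}^j$, where $\tilde{\bm y}^{-1}=\tilde{\bm y}^0$.
\STATE Obtain $h(\bm u^t)$ and $\bar{\bm g}^t$ by network sums. Form $w_i^t$, $\bm c_i^t$, $p_t:=p(h(\bm u^t))$ and $\omega_t:=1+K_\mu p_t$.
\STATE If $m^2$ divides $t$, set $\bm H^t:=\textsc{Sketch}(\bm\Sigma(\bm y^t))$. Otherwise set $\bm H^t:=\bm H^{t-1}$.
\STATE For $q=1,2$, draw $b_q^t$ fresh samples per device. With bars denoting averages over this batch, set
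\[\bm v_q^t:=\bar{\bm Z}_q^t+(1-\alpha_q)(\bm v_q^{t-1}-\bar{\bm Z}_q^{t-1})\quad(t\ge1),\qquad \bm v_q^0:=\bar{\bm Z}_q^0 .\]
\STATE $\bt^{t+1}:=\bt^t+\bm s^t$, where $\bm s^t$ minimizes $\langle\bm v^t,\bm s\rangle+\frac12\bm s^T\bm H^t\bm s$ over $\|\bm s\|\le r$, and $\bm v^t:=\bm v_1^t+\bm v_2^t$.
\STATE Stop if $\omega_0+\dots+\omega_t\ge T$.
\ENDFOR
\STATE The root draws an executed iteration $t$ with probability proportional to $\omega_t$. Return $\hat\bt:=\bt^{t+1}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
\noindent\textbf{Assumption 1. (Smoothness)} Each $f_i$ is non-negative and has an $L$-Lipschitz gradient.

\smallskip
\noindent\textbf{Assumption 2. (Variance Boundedness)} The noise $n_i(\bt)=\ell(\bt;\xi_i)-f_i(\bt)$ is continuously differentiable and $\E\nabla n_i(\bt)=\bm0$. There are $\sigma_1,\sigma_2>0$ and $\bar L\in(0,\infty]$ such that, for all $\bt\ne\bt'$,
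\[
\E|n_i(\bt)|^2\le\sigma_1^2,\qquad \E\|\nabla n_i(\bt)\|^2\le\sigma_2^2,\qquad \E\|\nabla n_i(\bt)-\nabla n_i(\bt')\|^2\le\bar L^2\|\bt-\bt'\|^2.
\]

The last inequality, mean-square smoothness, is void when $\bar L=\infty$. The assumptions of \cite{drdsgd} imply ours with $\bar L=\infty$, after a constant is added to the loss. Their smoothness assumption bounds a first moment, although their proof uses its mean-square version. We cover both cases. Put
\[
\kappa=1+\frac{2M}\mu,\qquad G=\sqrt{\kappa L\mu},\qquad \sigma_\mu=\sigma_2+\frac{G\sigma_1}{\mu},\qquad L_\eps=\min\Big\{L,\frac{\bar L\eps}{\sigma_2}\Big\}.
\]
Assumption 1 gives $\|\nabla f_i\|^2\le2Lf_i$, so $\|\nabla f_i\|\le G$ on $\cX$. We measure states in the norm $\|\bm y\|_*=\max_i\max\{|u_i|/\mu,\|\bm g_i\|/G\}$.

Fix a large universal constant $C_0\ge5$ and an accuracy $0<\eps\le\min\{\sqrt{L\Delta},G/\kappa^2\}$. The sketch rank is $k=\lceil\kappa\rceil$, and
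\begin{equation}\label{eq:par}
m=\Big\lceil\frac{C_0}{\kappa}\sqrt{\frac G\eps}\Big\rceil,\quad \eta=\frac1{\kappa m},\quad \zeta=\frac\eta m,\quad \nu=G\eta^2,\quad r=\frac\nu L,\quad T=\frac{L\Delta}{C_0\nu^2}.
\end{equation}
With $A_1=G\sigma_1/\mu$, $B_1=\zeta\sigma_\mu$, $A_2=\sigma_2$ and $B_2=\bar Lr+\zeta\sigma_2$, set
\begin{equation}\label{eq:batch}
\alpha_q=\min\Big\{1,\frac{4B_q}{A_q}\Big\},\qquad b_q^0=\Big\lceil\frac{p_0A_q^2}{\nu^2}\Big\rceil,\qquad b_q^t=\Big\lceil\frac{p_t\alpha_qA_q^2}{\nu^2}\Big\rceil\quad(t\ge1).
\end{equation}
Call $\tilde{\bm y}^j$ \emph{accurate} if $\|\tilde{\bm y}^j-\bm Y(\bt^{jm})\|_*\le\eta$. We choose its sample size so that, given the past, it is accurate with probability at least $1-1/(200T)$ (Appendix~\ref{app:basic}).

The first lemma controls the linearization, with constants independent of $K$.

\begin{lemma}\label{lem:soft}
Let $\bm y,\bm y'$ be states with $\|\bm g_i\|,\|\bm g_i'\|\le2G$ for all $i$ and $\|\bm y'-\bm y\|_*\le\delta\le3$. Then
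\begin{itemize}
\item[(a)] $|w_i'-w_i|\le C\delta w_i$, $\ \|\bm c_i\|\le4Gw_i/\mu$, and $\|\bm c_i'-\bm c_i\|\le C\delta Gw_i/\mu$;
\item[(b)] $\|\bar{\bm g}'-\bar{\bm g}\|\le CG\delta$ and $\|\bm\Sigma(\bm y')-\bm\Sigma(\bm y)\|\le C\kappa L\delta$;
\item[(c)] $\|\bar{\bm g}'-\sum_iw_i\bm g_i'-\sum_i\bm c_i(u_i'-u_i)\|\le CG\delta^2$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:soft}.\end{proof}

The second is the Frequent Directions guarantee \cite{fd}, applied on a tree.

\begin{lemma}\label{lem:sketch}
\textsc{Sketch} takes $\cO(Dk)$ rounds and returns $\bm H\succeq0$ with $\|\bm H-\bm\Sigma\|\le\mathrm{Tr}(\bm\Sigma)/(k+1)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sketch}.\end{proof}

The third bounds the error of the quadratic model. Let $\cA_t$ be the event that iteration $t$ is executed, that $\bt^0,\dots,\bt^t\in\cX$, and that all $\tilde{\bm y}^j$ with $jm\le t$ are accurate.

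\begin{lemma}\label{lem:model}
Let $\beta_t=\max_{\|\bm s\|\le r}\|\nabla\Phi(\bt^t+\bm s)-\bm v^t-\bm H^t\bm s\|$. Then $\E\sum_t\bm1_{\cA_t}\omega_t\beta_t\le C\nu T$, where $C$ does not depend on $C_0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:model}.\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions 1--2 and \eqref{eq:M} hold, let $\mu>0$, and let $\eps\le\min\{\sqrt{L\Delta},G/\kappa^2\}$. With probability at least $9/10$, DR-DTR returns at every device a point $\hat\bt\in\cX$ with $\|\nabla\Phi(\hat\bt)\|\le\eps$. On every run,
\begin{align}
N&=\cO\left(\frac{\Delta}{K_\mu}\Big[\frac{L_\eps\sigma_2^2}{\eps^4}+\frac{G\sigma_\mu^2}{\mu\eps^3}\Big]+N_0\right),\label{eq:N}\\
R&=\cO\left(D\Big[\frac{L\Delta}{\eps^2}+\frac{\kappa^3L\Delta}{G\eps}+\kappa\Big]\right),\label{eq:R}
\end{align}
where the remainder, of order $\eps^{-5/2}\log(K/\eps)$, is
\[
N_0=\frac{L\Delta+\sigma_\mu^2}{\eps^2}+\Big(1+\frac{\kappa L\Delta}{\sqrt G\,\eps^{3/2}}\Big)\Big(1+\frac{\sigma_\mu^2}{G\eps}\Big)\log\frac{KL\Delta}{\eps^2}.
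\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Every term grows at most polynomially in $1/\mu$. The graph does not affect $N$, and it affects $R$ only through its diameter. Restarts turn the theorem into a guarantee in expectation, the form used in \cite{drdsgd}.

\begin{corollary}\label{cor:exp}
Let $0<\beta\le1/3$. DR-DTR with a validation test and restarts returns $\hat\bt$ with $\|\nabla\Phi(\hat\bt)\|\le3\eps$ with probability at least $1-2\beta$. Its expected costs are \eqref{eq:N} and \eqref{eq:R}, plus $\cO((1+\sigma_\mu^2/\eps^2)\log(K/\beta))$ samples per device. If $f_i\le M$ everywhere, then the choice $\beta=\eps^2/(3G^2)$ gives $\E\|\nabla\Phi(\hat\bt)\|^2\le10\eps^2$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:exp}.\end{proof}

\section{Lower Bounds}\label{sec:lower}
\subsection{Optimal Speedup \& Communication-Efficiency}
We consider arbitrary randomized algorithms whose queries and output lie within some distance $\varrho$ of $\bt^0$. The budgets $N,R,\varrho$ may be any finite functions of $\eps$ and the problem parameters, but may not depend on $d$. DR-DTR qualifies with $\varrho=2Tr$.

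Let $D_\mu$ be the largest graph distance between two disjoint sets of $\lceil Ke^{-M/(2\mu)}/4\rceil$ devices. If $\mu\le M/(2\log K)$, these sets are singletons and $D_\mu=D$. They never have more than $\lceil K/4\rceil$ elements, so $D_\mu=\Theta(D)$ on paths, rings and square grids for all $\mu$.

\begin{theorem}\label{thm:lower}
There is a universal $c_0>0$ with the following property. Fix the graph and $\mu,L,\bar L,\sigma_1,\sigma_2$ and $M\ge\Delta$. Suppose that an algorithm finds a point with $\|\nabla\Phi\|\le\eps$ with probability at least $1/2$ on every instance, of any dimension, that satisfies Assumptions 1--2 and \eqref{eq:M} and has $0\le f_i\le M$ everywhere.
\begin{itemize}
\item[(a)] If $\eps\le c_0\sigma_2$, $\ \eps^2\le c_0L_\eps\min\{\Delta,\mu\}$ and $\eps\sigma_2\le c_0L_\eps\sigma_1$, then
\[
N=\Omega\Big(\frac{L_\eps\Delta\sigma_2^2}{K_\mu\eps^4}\Big),
\]
even with unlimited communication.
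\item[(b)] If $\eps^2\le c_0L\min\{\Delta,\mu\}$, then $R=\Omega(D_\mu L\Delta/\eps^2)$, even with exact oracles and messages of unlimited size.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}. There we also check Assumptions 1--4 of \cite{drdsgd} for the hard instances, with constants independent of $\eps$.\end{proof}

\begin{corollary}\label{cor:tight}
Let $\bar L=\infty$. For all $\eps$ below a threshold that depends polynomially on the parameters and their inverses, the optimal number of samples per device is $\Theta(L\Delta\sigma_2^2/(K_\mu\eps^4))$. DR-DTR attains it in $\cO(DL\Delta/\eps^2)$ rounds. For $\Delta=M$ and $x=M/\mu$,
\[
K_\mu=\frac{Kx}{e^x-1}\quad\text{if }x\le\log K,\qquad\qquad K_\mu=\frac{x}{x-\log K+1-1/K}\quad\text{if }x\ge\log K.
\]
\end{corollary}
\begin{proof}
Here $L_\eps=L$. For small $\eps$, the first terms of \eqref{eq:N} and \eqref{eq:R} dominate and Theorem~\ref{thm:lower}(a) applies. The formula follows by evaluating \eqref{eq:Kmu}.
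\end{proof}

For example, take $\Delta=M$ and $\mu=M/(\gamma\log K)$ with $\gamma$ fixed, and let $K$ grow. The optimal speedup is of order $K^{1-\gamma}\log K$ for $0<\gamma\le1$, while $K_\mu\to\gamma/(\gamma-1)$ for $\gamma>1$.

\begin{remark}\label{rem:mss}
Suppose that $\bar L<\infty$ and $\sigma_2^2\le c_0\bar L\sigma_1$. For small $\eps$ the lower bound is $\Omega(\bar L\Delta\sigma_2/(K_\mu\eps^3))$. The bound \eqref{eq:N} exceeds it by a factor $\cO(1+G\sigma_\mu^2/(\mu\bar L\sigma_2))$, which depends on neither $K$ nor $\eps$. At the scales $\bar L=\Theta(L)$, $\sigma_1=\Theta(M)$ and $\sigma_2^2=\Theta(LM)$, this factor is $\cO(\kappa^3)$. It is then $\cO(\log^3K)$ for all $\mu\ge M/(2\log K)$.
\end{remark}

\subsection{Limitations}
\begin{itemize}
\item \textbf{Accuracy.} The bounds match only when $\eps$ is small relative to the other parameters, including $\mu$. We do not claim that the lower-order terms are optimal, and we do not treat $\mu=0$.
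\item \textbf{Mean-square smoothness.} The factor in Remark~\ref{rem:mss} grows like $\mu^{-3}$. In that setting the centralized bound of \cite{spde} has a better dependence on very small $\mu$.
\item \textbf{Implementation.} DR-DTR uses a spanning tree of a fixed graph, stores $\cO(\kappa d)$ numbers per sketch, and needs the problem constants. We have not evaluated it experimentally.
\end{itemize}

\section{Conclusion}
Under bounded variance and at high accuracy, KL-regularized robust learning on $K$ devices needs as many samples per device as average-loss learning on $K_\mu$ devices. Its leading communication cost is $\cO(DL\Delta/\eps^2)$ for every $\mu$. It remains open whether a gossip method with one communication round per iteration can attain the same bounds.

\appendix
\section{Appendix}
\subsection{Basic identities and inequalities}\label{app:basic}
\paragraph{Parameters.}
Since $\eps\le G/\kappa^2$, the choices \eqref{eq:par} give
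\begin{equation}\label{eq:id}
m\ge C_0,\qquad \frac{\eps}{4C_0^2}\le\nu\le\frac{\eps}{C_0^2},\qquad \frac{Gr}{\mu}=\zeta,\qquad \frac{Lr}{G}=\eta^2\le\zeta,\qquad m^2\zeta=\frac1\kappa .
\end{equation}
Hence, by smoothness,
\begin{equation}\label{eq:move}
\|\bm Y(\bt+\bm s)-\bm Y(\bt)\|_*\le2\zeta\qquad\text{for }\bt\in\cX,\ \|\bm s\|\le r .
\end{equation}

\paragraph{Budget.}
Let $\omega(\phi)=1+K_\mu p(\phi)$. Both $p$ and $\omega$ are non-increasing, and their logarithms are $(1/\mu)$-Lipschitz. Thus
\[
\Delta/K_\mu\ge p(0)\,\mu\,(1-e^{-\Delta/\mu})\ge p(0)\min\{\Delta,\mu\}/2.
\]
It follows that $\omega\le3\Delta/\min\{\Delta,\mu\}\le T$, where the last step uses $\eps^2\le L\min\{\Delta,\mu\}$. If $\tau$ is the number of executed iterations, then on every run
\begin{equation}\label{eq:budget}
T\le\sum_{t<\tau}\omega_t\le2T,\qquad \tau\le2T,\qquad \sum_{t<\tau}p_t\le\frac{2T}{K_\mu}.
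\end{equation}

\paragraph{Median of means.}
To estimate the mean of a random vector of variance at most $\sigma^2$, form $J=\lceil8\log(1/\beta)\rceil$ independent averages of $\lceil36\sigma^2/\delta^2\rceil$ copies each. By Chebyshev's inequality, each average is within $\delta/3$ of the mean with probability at least $3/4$. By Hoeffding's inequality, with probability at least $1-\beta$ this holds for more than half of them. Select an average that is within $2\delta/3$ of more than half of the averages, or any average if there is none. On the event above, its error is at most $\delta$.

Applying this to the $2K$ components of a state gives $\|\cdot\|_*$-accuracy $\delta$, with probability at least $1-\beta$, from
\begin{equation}\label{eq:mom}
\cO\big((1+\sigma_\mu^2/(G\delta)^2)\log(K/\beta)\big)
\end{equation}
samples per device.

\subsection{Proof of Lemma~\ref{lem:soft}}\label{app:soft}
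Let $z_i=(u_i'-u_i)/\mu\in[-\delta,\delta]$ and $\bar z=\sum_iw_iz_i$. Since $\delta\le3$, Taylor expansion gives
\[
w_i'=\frac{w_ie^{z_i}}{\sum_jw_je^{z_j}}=w_i\big(1+z_i-\bar z+\cO(\delta^2)\big).
\]
Thus $|w_i'-w_i|\le C\delta w_i$, and therefore $\|\bar{\bm g}'-\bar{\bm g}\|\le CG\delta$. The vectors $\bm g_i-\bar{\bm g}$ and $\bm g_i'-\bar{\bm g}'$ have norm at most $4G$ and differ by at most $CG\delta$. Changing one factor at a time in $\bm c_i$ and $\bm\Sigma$, and using $G^2/\mu=\kappa L$, proves (a) and (b). For (c),
\[
\bar{\bm g}'-\sum_iw_i\bm g_i'=\sum_iw_i(z_i-\bar z)\bm g_i'+\cO(G\delta^2)=\sum_iw_i(z_i-\bar z)\bm g_i+\cO(G\delta^2).
\]
The last sum equals $\sum_iw_iz_i(\bm g_i-\bar{\bm g})=\sum_i\bm c_i(u_i'-u_i)$. \qed

\subsection{Proof of Lemma~\ref{lem:sketch}}\label{app:sketch}
Suppose that device $i$ subtracts $\vartheta_i$ from the eigenvalues. It then removes a positive semidefinite matrix of norm $\vartheta_i$ and trace at least $(k+1)\vartheta_i$. The removed matrices sum to $\bm\Sigma-\bm H$, and $\bm H\succeq0$. Hence $\|\bm\Sigma-\bm H\|\le\sum_i\vartheta_i\le\mathrm{Tr}(\bm\Sigma)/(k+1)$. Each transmitted matrix is positive semidefinite of rank at most $k$, so it crosses an edge in $k$ rounds. The tree has depth at most $D$. \qed

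\subsection{Proof of Lemma~\ref{lem:model}}\label{app:model}
Let $\mathcal F_t$ be generated by all samples drawn before line 6 of iteration $t$. The event $\cA_t$ and the quantities $\bt^t,\bm y^t,\omega_t,b_q^t$ are $\mathcal F_t$-measurable, and $\cA_t\subseteq\cA_{t-1}$. Steps 1--3 take place on $\cA_t$.

\paragraph{Step 1: the pilot.}
The state $\bm y^t$ is a convex combination of accurate estimates taken at most $2m$ iterations earlier. Also, $\bm y^t-\bm y^{t-1}=(\tilde{\bm y}^j-\tilde{\bm y}^{j-1})/m$ for $j=\lfloor(t-1)/m\rfloor$. By \eqref{eq:move},
\begin{equation}\label{eq:pilot}
\|\bm y^t-\bm Y(\bt^t)\|_*\le\eta+4m\zeta=5\eta\le\frac1\kappa,\qquad \|\bm y^t-\bm y^{t-1}\|_*\le\frac{2\eta+2m\zeta}{m}=4\zeta .
\end{equation}
In particular, $\|\bm g_i^t\|\le2G$ and $|h(\bm u^t)-\Phi(\bt^t)|\le\mu$. Lemma~\ref{lem:soft}(a) gives $w_i^t\le C\lambda_i(\bt^t)\le Cp(\Phi(\bt^t))$. Using the Lipschitz continuity of $\log p$ and $\log\omega$, we obtain
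\begin{equation}\label{eq:weights}
\sum_i(w_i^t)^2\le\max_iw_i^t\le Cp_t,\qquad e^{-1}\omega_t\le\omega(\Phi(\bt^t))\le e\,\omega_t,\qquad \omega_t\le e^{4\zeta}\omega_{t-1}.
\end{equation}

\paragraph{Step 2: deterministic errors.}
Let $\|\bm s\|\le r$. Apply Lemma~\ref{lem:soft}(c) to $\bm y=\bm Y(\bt^t)$ and $\bm y'=\bm Y(\bt^t+\bm s)$ with $\delta=2\zeta$. For these states,
\[
\|\bm g_i'-\bm g_i\|\le Lr,\qquad |u_i'-u_i-\langle\bm g_i,\bm s\rangle|\le Lr^2/2,\qquad \sum_i\bm c_i\bm g_i^T=\bm\Sigma(\bm y).
\]
Therefore
\[
\|\nabla\Phi(\bt^t+\bm s)-\nabla\Phi(\bt^t)-\bm\Sigma(\bm Y(\bt^t))\bm s\|\le Lr+\frac{2GLr^2}{\mu}+CG\zeta^2\le C\nu .
\]

Let $t'>t-m^2$ be the time of the latest sketch. Then $\|\bm y^{t'}-\bm Y(\bt^t)\|_*\le5\eta+2m^2\zeta\le3/\kappa$ and $\mathrm{Tr}\,\bm\Sigma(\bm y^{t'})\le4G^2/\mu=4\kappa L$. Lemmas~\ref{lem:soft}(b) and~\ref{lem:sketch} give $\|\bm H^t-\bm\Sigma(\bm Y(\bt^t))\|\le CL$.

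Finally, let $\bm z_q^t=\E_\xi\bm Z_q^t(\xi)$ and $\bm e_q^t=\bm v_q^t-\bm z_q^t$. Lemma~\ref{lem:soft}(c), applied to $\bm y^t$ and $\bm Y(\bt^t)$, gives $\|\nabla\Phi(\bt^t)-\bm z_1^t-\bm z_2^t\|\le CG\eta^2=C\nu$. The three bounds together yield
\begin{equation}\label{eq:beta}
\beta_t\le C\nu+\|\bm e_1^t\|+\|\bm e_2^t\|.
\end{equation}

\paragraph{Step 3: variances.}
Integrating $\nabla n_i$ along a segment gives $\E|n_i(\bt^t)-n_i(\bt^{t-1})|^2\le\sigma_2^2r^2$ for a fresh sample. The centered part of $\bm Z_1^t-\bm Z_1^{t-1}$ is
\[
\sum_i\Big[\bm c_i^t\big(n_i(\bt^t)-n_i(\bt^{t-1})\big)+(\bm c_i^t-\bm c_i^{t-1})\,n_i(\bt^{t-1})\Big].
\]
Given $\mathcal F_t$, the summands are independent and have mean zero. By Lemma~\ref{lem:soft}(a), \eqref{eq:pilot} and \eqref{eq:weights}, the variance is at most
\[
Cp_t(G/\mu)^2(r^2\sigma_2^2+\zeta^2\sigma_1^2)\le Cp_tB_1^2.
\]
The same decomposition with $w_i$ and $\nabla n_i$ bounds the variance of $\bm Z_2^t-\bm Z_2^{t-1}$ by $Cp_tB_2^2$. Likewise, $\bm Z_q^t$ has variance at most $Cp_tA_q^2$.

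Fix $q$ and drop it from the notation. For $t\ge1$ we have $\bm e^t=(1-\alpha)\bm e^{t-1}+\bm\psi^t$, where $\bm\psi^t$ is the centered batch average of $\alpha\bm Z^t+(1-\alpha)(\bm Z^t-\bm Z^{t-1})$. If $\alpha=1$, the second term is absent. Otherwise $B=\alpha A/4$. In both cases,
\[
\E[\bm\psi^t\mid\mathcal F_t]=\bm0,\qquad \E[\|\bm\psi^t\|^2\mid\mathcal F_t]\le\frac{Cp_t\alpha^2A^2}{b^t}\le C\alpha\nu^2 .
\]
Similarly, $\E[\|\bm e^0\|^2\mid\mathcal F_0]\le C\nu^2$.

\paragraph{Step 4: summation.}
Let $X_t=\E[\bm1_{\cA_t}\omega_t\|\bm e^t-(1-\alpha)^t\bm e^0\|^2]$, so that $X_0=0$. By \eqref{eq:batch} we have $\alpha\ge4\zeta$, so \eqref{eq:weights} gives $(1-\alpha)\omega_t\le\omega_{t-1}$ on $\cA_t$. Conditioning on $\mathcal F_t$ yields
\[
X_t\le(1-\alpha)X_{t-1}+C\alpha\nu^2\,\E[\bm1_{\cA_t}\omega_t].
\]
Summing over $t$ and using \eqref{eq:budget} gives $\sum_tX_t\le C\nu^2T$. Moreover, $\sum_t\bm1_{\cA_t}\omega_t\|\bm e^0\|^2\le2T\,\bm1_{\cA_0}\|\bm e^0\|^2$. Hence $\E\sum_t\bm1_{\cA_t}\omega_t\|\bm e^t\|^2\le C\nu^2T$. The lemma now follows from \eqref{eq:beta}, \eqref{eq:budget} and the inequality $\|\bm e\|\le\nu+\|\bm e\|^2/\nu$. \qed

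\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\paragraph{Descent.}
The optimality conditions in line 7 give $\bm v^t+\bm H^t\bm s^t=-\gamma\bm s^t$ for some $\gamma\ge0$ with $\gamma(r-\|\bm s^t\|)=0$. Since $\bm H^t\succeq0$,
\[
\langle\bm v^t,\bm s^t\rangle+\tfrac12(\bm s^t)^T\bm H^t\bm s^t\le\langle\bm v^t+\bm H^t\bm s^t,\bm s^t\rangle=-r\|\bm v^t+\bm H^t\bm s^t\|\le-r\|\nabla\Phi(\bt^{t+1})\|+r\beta_t .
\]
Integrating $\nabla\Phi$ along the step, we get
\begin{equation}\label{eq:descent}
\Phi(\bt^{t+1})\le\Phi(\bt^t)-r\|\nabla\Phi(\bt^{t+1})\|+2r\beta_t .
\end{equation}

Let $\cA$ be the event that all computed $\tilde{\bm y}^j$ are accurate and $2r\sum_t\bm1_{\cA_t}\omega_t\beta_t\le\Delta$. Since $r\nu T=\Delta/C_0$, a union bound, Lemma~\ref{lem:model} and Markov's inequality give $\Pr(\cA)\ge0.99-C/C_0$.

Suppose that $\cA$ and $\cA_t$ hold. Summing \eqref{eq:descent} up to $t$ and using $\omega\ge1$ shows that $\bt^{t+1}\in\cX$. By induction, $\cA$ implies $\cA_t$ for all $t<\tau$, and all iterates lie in $\cX$.

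\paragraph{Potential.}
Let $\Pi(\phi)=\int_{\inf\Phi}^{\phi}\omega(x)\,dx$. This function is concave, because $\omega$ is non-increasing. Since $\inf\Phi\ge0$, the definition of $K_\mu$ gives
\[
\Pi(\Phi(\bt^0))\le\int_0^\Delta\omega(x)\,dx=2\Delta.
\]
On $\cA$, concavity, \eqref{eq:descent} and \eqref{eq:weights} imply
\[
\Pi(\Phi(\bt^{t+1}))-\Pi(\Phi(\bt^t))\le-e^{-1}r\,\omega_t\|\nabla\Phi(\bt^{t+1})\|+2e\,r\,\omega_t\beta_t .
\]
We sum over $t<\tau$ and use $\Pi(\Phi(\bt^\tau))\ge0$ to obtain
\[
\frac{\sum_{t<\tau}\omega_t\|\nabla\Phi(\bt^{t+1})\|}{\sum_{t<\tau}\omega_t}\le\frac{e(2+e)\Delta}{rT}\le13C_0\nu\le\frac{13\eps}{C_0}.
\]
By Markov's inequality for the final draw, the total failure probability is at most $0.01+(C+13)/C_0$. This is at most $0.1$ when $C_0$ is large.

\paragraph{Samples.}
By \eqref{eq:batch} and \eqref{eq:budget}, the number of samples per device in line 6 is
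\[
\cO\Big(T+\frac{\sigma_\mu^2}{\nu^2}+\frac{T}{K_\mu\nu^2}\sum_q\alpha_qA_q^2\Big),\qquad\text{where}\quad \sum_q\alpha_qA_q^2\le\min\{\sigma_2^2,4\bar Lr\sigma_2\}+8\zeta\sigma_\mu^2 .
\]
Line 2 computes at most $1+2T/m$ estimates. By \eqref{eq:mom} and $(G\eta)^2=G\nu$, each costs $\cO((1+\sigma_\mu^2/(G\nu))\log(KT))$ samples. Substituting $\nu=\Theta(\eps)$, $r=\nu/L$, $\zeta=Gr/\mu$ and $1/m\le\kappa\sqrt{\eps/G}$ gives \eqref{eq:N}.

\paragraph{Rounds.}
Each iteration uses $\cO(1)$ network sums. There are at most $1+2T/m^2$ sketches, each taking $\cO(D\kappa)$ rounds. Since $1/m^2\le\kappa^2\eps/G$, this gives \eqref{eq:R}. \qed

\subsection{Proof of Corollary~\ref{cor:exp}}\label{app:exp}
After a run, estimate $\bm Y(\hat\bt)$ by a state $\bm y$ to accuracy $\eps/(C'G)$ with failure probability $\beta$, where $C'$ is a large universal constant. The cost is given by \eqref{eq:mom}. Accept if $\|\bm g_i\|\le3G/2$ for all $i$ and $\|\bar{\bm g}\|\le2\eps$. Otherwise restart from $\bt^0$.

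Suppose that the estimate meets its accuracy. If the first test passes, Lemma~\ref{lem:soft}(b) gives $\|\bar{\bm g}-\nabla\Phi(\hat\bt)\|\le\eps$. Hence every accepted point has gradient norm at most $3\eps$, and every point of $\cX$ with gradient norm at most $\eps$ is accepted.

Each run is therefore accepted with probability at least $0.9(1-\beta)\ge1/2$. The expected number of runs is at most $2$, and a wrong acceptance has probability at most $2\beta$. If $f_i\le M$ everywhere, then $\|\nabla\Phi\|\le G$ everywhere, so $\E\|\nabla\Phi(\hat\bt)\|^2\le9\eps^2+2\beta G^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{The chain.}
As in \cite{carmon}, let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise, and let $\Upsilon(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. Both functions are smooth, non-negative and non-decreasing, and they are bounded together with their first two derivatives. For $\bm x\in\R^n$, with $x_0=1$, define
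\[
V_j=\Psi(-x_{j-1})\Upsilon(-x_j)-\Psi(x_{j-1})\Upsilon(x_j),\qquad S_j=\sum_{j'\ge j}\Psi(4|x_{j'}|)^2,\qquad U_j=\Psi(1-S_j)V_j .
\]
Put $Q=\sum_{j=1}^nV_j$ and $Q_{\bm\gamma}=Q+\sum_j(\gamma_j-1)U_j$ for $\bm\gamma\in\R^n$. Let $\bm x_{\le l}$ be $\bm x$ with all coordinates after the $l$-th set to zero, and let $O_l=\{\bm x:|x_j|<1/8\text{ for all }j>l\}$.

\begin{lemma}\label{lem:chain}
There is a universal $C_1\ge1$ such that the following hold.
\begin{itemize}
\item[(a)] For $U=\sum_j\pm U_j$ with any signs, $|U|\le C_1$, $\ \|\nabla U\|\le C_1$, $\ |Q|+|U|\le C_1n$, and $\|\nabla^2Q\|+\|\nabla^2U\|\le C_1$.
\item[(b)] If $|x_n|<1$, then $\|\nabla Q(\bm x)\|>1$.
\item[(c)] On $O_l$ we have $Q_{\bm\gamma}(\bm x)=Q_{\bm\gamma}(\bm x_{\le l+1})$. If $\gamma_{l+1}=0$, we also have $Q_{\bm\gamma}(\bm x)=Q_{\bm\gamma}(\bm x_{\le l})$ there.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Each $V_j$ is bounded together with its first two derivatives, and $\nabla^2Q$ is tridiagonal. This gives the bounds on $Q$. Next, $\|\nabla S_j\|^2\le CS_j$, the matrix $\nabla^2S_j$ is diagonal and bounded, and $\Psi(1-S_j)$ vanishes when $S_j\ge1/2$. So $U_j$, $\nabla U_j$ and $\nabla^2U_j$ are bounded by a universal constant. The support of $U_j$ lies in $\{|x_{j-1}|\ge1/2,\ |x_{j'}|\le1/4\text{ for all }j'\ge j\}$. These closed sets are pairwise disjoint, so the same bounds hold for $U$.

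(b) Let $j$ be the first index with $|x_j|<1$. Then $\Psi(|x_{j-1}|)\ge1$ and $\Upsilon'(\pm x_j)>1$, so $\partial_jV_j<-1$. The only other term that can involve $x_j$ is $V_{j+1}$, and $\partial_jV_{j+1}\le0$.

(c) On $O_l$, we have $V_j=U_j=0$ for $j\ge l+2$. Also $S_{l+1}=0$, so the terms of index $l+1$ sum to $\gamma_{l+1}V_{l+1}$. The terms of index $j\le l$ depend only on $\bm x_{\le l}$.
\end{proof}

\paragraph{Scaling.}
Let $a=6\eps$, and let $L'\le L/C_1$ and $\delta\le\Delta$ be chosen below. Put $n=\lfloor L'\delta/(2C_1a^2)\rfloor$. In both parts, the hypotheses give $n\ge2$ when $c_0$ is small. Take $\bt^0=\bm0$ and split $\bt$ into blocks $\bt_{[1]},\dots,\bt_{[n]}\in\R^{d_0}$. Draw independent uniform unit vectors $\bm o_1,\dots,\bm o_n\in\R^{d_0}$, and set
\[
x_j(\bt)=\frac{L'}{a}\langle\bm o_j,\bt_{[j]}\rangle,\qquad \ell_{\bm\gamma}(\bt)=M-\frac\delta2+\frac{a^2}{L'}Q_{\bm\gamma}(\bm x(\bt)).
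\]
This multiplies gradient norms by $a$ and Hessian norms by $L'$.

Some devices are \emph{active}. Their mean losses have this form, with $Q_{\bm\gamma}$ equal to $Q$ or $Q\pm U$. By Lemma~\ref{lem:chain}(a), these losses are $L$-smooth and take values in $[M-\delta,M]$. All other devices have $\ell\equiv0$. Thus $\Phi$ varies by at most $\delta$, and Assumption 1 and \eqref{eq:M} hold.

\paragraph{Hiding the directions.}
We may assume that the algorithm obeys its budgets whatever answers it receives. We compare the real run with a \emph{truncated run} that uses the same internal randomness and the same samples. In the truncated run, each call by an active device has a level $l$. It is answered using $Q_{\bm\gamma}(\bm x_{\le l})$ if $\gamma_{l+1}=0$, and using $Q_{\bm\gamma}(\bm x_{\le l+1})$ otherwise. There is no truncation when $l\ge n$.

In each part, we assign the levels so that the following holds once the internal randomness and the samples are fixed: the levels are deterministic, and the query points of a call of level $l$ depend only on $\bm o_1,\dots,\bm o_l$. For such a point and $j>l$, Chebyshev's inequality gives
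\[
\Pr(|x_j|\ge1/8)\le\frac{64(L'\varrho/a)^2}{d_0}.
\]
The number of possible query points does not depend on $d_0$. For large $d_0$, a union bound therefore shows that the following holds with probability at least $0.9$. Every query of level $l$ lies in $O_l$, and the output has $|x_n|<1/8$ if no answer used $\bm o_n$. Since the sets $O_l$ are open, Lemma~\ref{lem:chain}(c) shows that the two runs coincide on this event.

\paragraph{Proof of (a).}
Let $\phi_0=\max\{0,M-\mu\log K\}$ and $\delta=\min\{\Delta,\phi_0+\mu\}\ge\min\{\Delta,\mu\}$. For $\phi\ge0$ we have $p(\phi)=p(0)e^{-\max\{0,\phi-\phi_0\}/\mu}$. Therefore
\begin{equation}\label{eq:rect}
\Delta/K_\mu\le p(0)\,\delta\le e\,p(\delta)\,\delta .
\end{equation}
Activate $k=\lceil1/p(\delta)\rceil$ devices. Then $k\le K$ and $k\le2/p(\delta)$. Since $ke^{(M-\delta)/\mu}\ge K$, the active devices carry total weight at least $1/2$ at every point.

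Let $L'=L_\eps/C_1$ and $\pi=(C_1a/\sigma_2)^2\le1$. An active device draws $\xi\sim\mathrm{Bernoulli}(\pi)$ and uses $\ell_{\bm\gamma}$ with $\gamma_j=\xi/\pi$ for all $j$. Its mean loss corresponds to $Q$. By Lemma~\ref{lem:chain}(b), $\|\nabla\Phi\|>a/2>\eps$ whenever $|x_n|<1$.

The noise is $(a^2/L')(\xi/\pi-1)\sum_jU_j$, and $\E(\xi/\pi-1)^2\le1/\pi$. Assumption 2 follows from Lemma~\ref{lem:chain}(a), because
\[
\frac{C_1a^2}{L'\sqrt\pi}=\frac{6C_1\eps\sigma_2}{L_\eps}\le\sigma_1,\qquad \frac{C_1a}{\sqrt\pi}=\sigma_2,\qquad \frac{C_1L'}{\sqrt\pi}=\frac{L_\eps\sigma_2}{6C_1\eps}\le\bar L .
\]
Since $\E|\xi/\pi-1|\le2$, we also have $\E|\ell|\le2M$ and $\E\|\nabla\ell(\bt)-\nabla\ell(\bt')\|\le3L\|\bt-\bt'\|$. The mean losses have bounded values, gradients and Hessians, so $F=e^{\Phi/\mu}$ is smooth. Thus Assumptions 1--4 of \cite{drdsgd} hold with constants independent of $\eps$.

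Allow the devices to share all information, and let the active calls consume one i.i.d.\ Bernoulli sequence in order. The level of a call is the number of ones drawn before it. By induction, its query points depend only on the directions up to its level, as required. There are at most $kN$ active calls. By Markov's inequality, $\bm o_n$ is used with probability at most $\pi kN/n$. Averaging the success probability over the directions gives $1/2\le0.1+\pi kN/n$. With \eqref{eq:rect}, we conclude that
\[
N\ge\frac{0.4\,n}{\pi k}=\Omega\Big(\frac{L_\eps\sigma_2^2\,\delta\,p(\delta)}{\eps^4}\Big)=\Omega\Big(\frac{L_\eps\Delta\sigma_2^2}{K_\mu\eps^4}\Big).
\]

\paragraph{Proof of (b).}
Let $\delta=\Delta/2$ and $L'=L/C_1$. Activate two sets $\cV_+$ and $\cV_-$ at distance $D_\mu$, each with $k=\lceil Ke^{-M/(2\mu)}/4\rceil$ devices. Their losses are at least $M/2$, so their total weight $W$ is at least $1/3$ at every point.

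There is no noise, so Assumption 2 and Assumptions 1--4 of \cite{drdsgd} hold. On $\cV_+$, take $\gamma_j=2$ for odd $j$ and $\gamma_j=0$ for even $j$. On $\cV_-$, reverse the parities. The two losses correspond to $Q+U$ and $Q-U$, where $U=\sum_j(-1)^{j+1}U_j$. By \eqref{eq:grad},
\[
\|\nabla\Phi\|=Wa\,\Big\|\nabla Q+\tanh\Big(\frac{a^2U}{L'\mu}\Big)\nabla U\Big\| .
\]
The second term inside the norm has length at most $C_1^2a^2/(L'\mu)$, which is at most $1/2$ for small $c_0$. Hence $\|\nabla\Phi\|>a/6=\eps$ whenever $|x_n|<1$.

For a call made after $t$ rounds, let $J=\lfloor t/D_\mu\rfloor$. Its level $l$ is the odd element of $\{J,J+1\}$ on $\cV_+$ and the even element on $\cV_-$. Then $\gamma_{l+1}=0$ when $l<n$, so the truncated answer involves only the query and the directions up to level $l$.

Earlier calls in the same set have level at most $l$. A call in the other set can influence this call only if it was made at least $D_\mu$ rounds earlier, so its level is at most $J\le l$. By induction, the levels have the required property.

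If $\lfloor R/D_\mu\rfloor+1<n$, no answer uses $\bm o_n$, and the average success probability is at most $0.1$. Therefore $R\ge(n-1)D_\mu=\Omega(D_\mu L\Delta/\eps^2)$. \qed

\end{document}
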